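\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemma*}{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\surv}{\mathrm{surv}}

\title{LDP-SliceQ: Minimax Private and Fair Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
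A reinforcement learning system that serves one person after another should keep each person's trajectory private, and should not sacrifice anyone to exploration. In multi-armed bandits the second demand adds essentially nothing to the cost of the first: under local differential privacy, Nash regret and average regret have the same rate. For Markov decision processes (MDPs), even the optimal average regret under local privacy has been open.

We determine both rates. For time-inhomogeneous MDPs with $S$ states, $A$ actions and $H$ steps, and $T$ users with utilities in $[0,1]$, the minimax $p$-mean regret under sequentially interactive $\epsilon$-local privacy is
\[
\widetilde\Theta\left(\min\left\{1,\ \frac{SH}{\epsilon}\sqrt{\frac{A\min\{H,1/p\}}{T}}\right\}\right)
\]
for all $p\in[0,1]$, all $\epsilon\le1$ and all $T$. The case $p=1$ is average regret. It gives cumulative regret $\widetilde\Theta(H^2S\sqrt{AT}/\epsilon)$ in the usual units, a factor $HS\sqrt A$ below the previous upper bound for these MDPs. The case $p=0$ is Nash regret, which is larger by $\sqrt H$. Thus, beyond bandits, fairness multiplies the price of local privacy. One efficient anytime algorithm attains all of these rates at once.
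\end{abstract}

\section{Introduction}

Episodic reinforcement learning models services that make several linked decisions for each user. Consider a trial of multi-stage therapies. Each of $T$ patients passes through $H$ stages, and at every stage one of $A$ treatments is chosen according to her current condition, which is one of $S$ states. Her record is sensitive, and she may not trust the organizer with it. She may also ask that her prospects not be ruined merely because she enrolled early.

Local differential privacy (LDP) addresses the first concern by letting the patient randomize her record before she reports it \cite{duchi,garcelon}. The second concern is not captured by \textbf{average regret}, which compares the best achievable utility with the arithmetic mean of the patients' expected utilities. \textbf{Nash regret} \cite{barman} uses the geometric mean instead, and so heavily penalizes leaving anyone with almost nothing. The \textbf{$p$-mean regrets} \cite{krishna} interpolate between the two.

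Sarkar, Pandey and Ray Chowdhury \cite{dpncb} asked whether privacy and fairness can be had together. For locally private bandits with $A$ arms they obtained Nash regret $\widetilde O(\sqrt{A/T}/\epsilon)$, the optimal rate for average regret, and they proposed reinforcement learning and other fairness metrics as the next steps.

Two questions arise there. The first is what privacy alone costs. This has been open since the work of Garcelon et al.\ \cite{garcelon}, with polynomial gaps between the upper and lower bounds \cite{chowdhury,qiao,richard}. The second is whether fairness is still free once privacy has been paid for. We answer both, and the answer to the second is no.

\paragraph{Our Contributions}
\begin{itemize}
\item We give an $\epsilon$-LDP algorithm, LDP-SliceQ, with average regret\footnote{$\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide constants and powers of $\log(SAHT)$. The letters $c,C$ denote positive absolute constants.} $\widetilde O(SH\sqrt{A/T}/\epsilon)$ and no burn-in term (Theorem~\ref{thm:avg}). Each user sends one bit. The learner needs $\widetilde O(SAH)$ memory and time per user.

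\item An anytime version has $p$-mean regret $\widetilde O(SH\sqrt{A\min\{H,1/p\}/T}/\epsilon)$ for all $p\in[0,1]$ simultaneously (Theorem~\ref{thm:fair}). Its Nash regret is $\widetilde O(SH^{3/2}\sqrt{A/T}/\epsilon)$.

\item We prove lower bounds that match these rates, up to logarithms, in all of $S,A,H,T,\epsilon$ and $p$ (Theorem~\ref{thm:lower}).

\item It follows that Nash fairness multiplies the leading $T^{-1/2}$ term by $\widetilde\Theta(\sqrt H)$. Local privacy causes this effect: without it, fairness costs only a term of order $1/T$ (Remark~\ref{rem:contrast}).
\end{itemize}

\section{Preliminaries}

\paragraph{Episodic MDPs}
There are $H$ layers $\cS_1,\dots,\cS_H$ of $S$ states each, so $N=SH$ states in total, and $A\ge2$ actions. The layer $\cS_{H+1}$ is a single terminal state, where all value functions are zero. A user starts at $s_1\sim\rho$. When she plays $a_h$ at $s_h\in\cS_h$, she receives a reward and a next state $(r_h,s_{h+1})\in[0,1/H]\times\cS_{h+1}$ drawn from $P(\cdot\mid x_h)$, where $x_h=(s_h,a_h)$. Both $\rho$ and $P$ are unknown. Her utility is $\sum_hr_h\in[0,1]$. Bandits are the case $S=H=1$.

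For a function $g(r,s')$, we write $Pg(x)$ for its mean under $P(\cdot\mid x)$. Let $V^\pi(s)$ be the expected remaining reward of a policy $\pi$ from $s$, and write $V(\rho)=\E_{s\sim\rho}V(s)$. Put $\mu(\pi)=V^\pi(\rho)$ and $\mu^*=\max_\pi\mu(\pi)$.

User $t$ follows a policy $\pi_t$ and has expected utility $v_t=\E[\mu(\pi_t)]$. For $p\in(0,1]$, and for $p=0$, define
\[
\R^p_T=\mu^*-\Big(\frac1T\sum_{t=1}^Tv_t^p\Big)^{1/p},\qquad \R^0_T=\mu^*-\Big(\prod_{t=1}^Tv_t\Big)^{1/T}.
\]
The average regret is $\AR_T=\R^1_T$ and the Nash regret is $\NR_T=\R^0_T$. We write $H_p=\min\{H,1/p\}$, with $1/0=\infty$.

\begin{remark}[Order and units]\label{rem:order}
The power mean inequality gives $\AR_T\le\R^p_T\le\NR_T$. With rewards in $[0,1]$ at every step, the usual expected cumulative regret is $HT\cdot\AR_T$.
\end{remark}

\paragraph{Local Differential Privacy (LDP)}
We use the sequentially interactive model of \cite{duchi}. In round $t$ the learner chooses a policy $\pi_t$ and a mechanism $\cM_t$, using its own randomness and the earlier messages. User $t$ runs $\pi_t$ herself, obtains a trajectory $\tau_t$, and returns only a message $Z_t\sim\cM_t(\cdot\mid\tau_t)$.

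\begin{definition}
An algorithm is $\epsilon$-LDP if every mechanism it can choose satisfies $\cM_t(E\mid\tau)\le e^\epsilon\cM_t(E\mid\tau')$ for all trajectories $\tau,\tau'$ and all measurable sets $E$.
\end{definition}

This protects states, actions and rewards alike. We assume $\epsilon\in(0,1]$ throughout.

\section{A Primer on Sliced Value Updates}\label{sec:primer}

Earlier locally private algorithms perturb transition counts, and so pay for every possible next state. We estimate only the means $P[r+V_t](x)$, where $V_1\ge V_2\ge\cdots$ are optimistic value functions. The difficulty is that $V_t$ keeps changing, while each user reports only once. The design has three parts.

\paragraph{Probes}
Let $w(k)$ be the largest power of two that divides $k$. Round $k$ creates functions $g(r,s')$ called \emph{probes}, which stay active during the rounds $I_k=[k,k+w(k))$. Each probe has a scale $\gamma_g$ and takes values in $[0,\gamma_g]$.
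\begin{itemize}
\item If $k$ is a power of two, there is one probe, $g=1-r-V_k(s')$, of scale $1$.
\item Otherwise, for each $\gamma\in\{2^{-1},\dots,2^{-L}\}$ there is a probe of scale $\gamma$,
\[
g_{k,\gamma}=\min\big\{\gamma,\ \big(V_{k-w(k)}(s')-V_k(s')-\gamma\big)_+\big\}.
\]
\end{itemize}
Here $L$ is logarithmic, and we put $\eta=2^{-L}$. The second kind of probe is the slice, between heights $\gamma$ and $2\gamma$, of a recent decrease in the value function. The probes active in round $t$ add up to $1-r-V_t(s')$, up to an error of $L\eta$.

\paragraph{Intervals}
For every active probe $g$ and pair $x$, the learner keeps an interval $[\ell,u]=[\ell_g(x),u_g(x)]$ meant to contain $Pg(x)$. It tests the two thresholds
\begin{equation}\label{eq:thresholds}
c_{g,1}(x)=\ell+\omega,\qquad c_{g,2}(x)=\ell+2\omega,\qquad\text{where }\ \omega=\min\{(u-\ell)/3,\ \ell+\eta\}.
\end{equation}
These tests need no visit counts. The cap $\ell+\eta$ makes the search climb from below, so a probe with a tiny mean costs almost nothing.

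\paragraph{One-bit reports}
The user forms the residuals $(g-c_{g,i})/\sqrt{\gamma_g}$ along her trajectory and adds them up with public random signs. She stops adding if the sum becomes large, and she reports the sum by randomized response. The conditional variances of a probe add up to $O(\gamma_g)$ in expectation over a whole trajectory. One bit therefore serves all $H$ steps, at a noise level that depends on $H$ only logarithmically.

\section{LDP-SliceQ: Optimal Average Regret in Local DP}

Algorithm~\ref{alg:base} combines the three parts.

\begin{algorithm}[ht]
\caption{LDP-SliceQ}\label{alg:base}
\textbf{Input:} number of users $T$, privacy level $\epsilon$, confidence $\delta\in(0,1)$
\begin{algorithmic}[1]
\STATE Set $L=\lceil\log_2(8SAHT/\delta)\rceil$, $\eta=2^{-L}$, $B=12L^2$, $b=2B\coth(\epsilon/2)$, $\beta=3b\sqrt L$.
\STATE Set $Q_0(s,a)=V_0(s)=(H-h+1)/H$ for $s\in\cS_h$.
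\FOR{$t=1,\dots,T$}
\STATE \textbf{Planning.} Delete expired probes. Set $Q_t(x)=\min\{Q_{t-1}(x),(1-\sum_g\ell_g(x))_+\}$ for all $x$.
\STATE Set $V_t(s)=\max_aQ_t(s,a)$, and let $\pi_t(s)$ be a maximizing action.
\STATE Create the probes of round $t$, with $[\ell,u]=[0,\gamma_g]$ and $Y_1=Y_2=m=0$ at every pair $x$.
\STATE Draw fresh independent uniform signs $\zeta_{g,s,i}$ for all active $g$, all states $s$ and $i\in\{1,2\}$.
\STATE \textbf{Reporting.} The user receives $\pi_t$, the probes, thresholds and signs. She runs $\pi_t$ and computes
\[
X_h=\sum_g\sum_{i=1}^2\zeta_{g,s_h,i}\,\frac{g(r_h,s_{h+1})-c_{g,i}(x_h)}{\sqrt{\gamma_g}},\qquad h=1,\dots,H.
\]
\STATE Let $\kappa$ be the first $h$ with $|X_1+\dots+X_h|>B$, or $H$ if there is none. Let $X=X_1+\dots+X_\kappa$.
\STATE She sends $Z_t=b$ with probability $\frac12+\frac X{2b}$, and $Z_t=-b$ otherwise.
\FOR{every active $g$ and every pair $x=(s,\pi_t(s))$, using the variables of $(g,x)$}
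\STATE \textbf{Testing.} Set $m\gets m+1$ and $Y_i\gets Y_i+\sqrt{\gamma_g}\,\zeta_{g,s,i}Z_t$ for $i=1,2$.
\IF{$u-\ell>\eta$ and $Y_1>\beta\sqrt{\gamma_gm}$}
\STATE Set $\ell\gets c_{g,1}(x)$ and reset $Y_1,Y_2,m$ to $0$.
\ELSIF{$u-\ell>\eta$ and $Y_2<-\beta\sqrt{\gamma_gm}$}
\STATE Set $u\gets c_{g,2}(x)$ and reset $Y_1,Y_2,m$ to $0$.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Average regret in the local model]\label{thm:avg}
On every MDP, with probability at least $1-\delta$, LDP-SliceQ satisfies
\[
\sum_{j=1}^t\big(\mu^*-\mu(\pi_j)\big)\le CL^8\,\frac{SH\sqrt{At}}{\epsilon}\qquad\text{for all }t\le T.
\]
\end{theorem}

\begin{remark}[Comparison with earlier bounds]
In the usual units the bound is $\widetilde O(H^2S\sqrt{AT}/\epsilon)$. The previous bound for time-inhomogeneous MDPs was $\widetilde O(H^3S^2A\sqrt T/\epsilon)$ \cite{chowdhury,qiao}. For the subclass of time-homogeneous MDPs it was $\widetilde O(H^2S^2\sqrt{AT}/\epsilon)$ \cite{richard}. Those algorithms use one fixed mechanism, whereas ours adapts the mechanism to earlier messages.
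\end{remark}

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
LDP-SliceQ is $\epsilon$-LDP.
\end{theorem}

The proof is in Appendix~\ref{app:privacy}.

\section{Fair-SliceQ: An Anytime Private and Fair Algorithm}

Small total regret does not stop a particular user from having expected utility zero. Algorithm~\ref{alg:fair} prevents this by sharing each exploration step between two users. Its \emph{base learner} restarts LDP-SliceQ with horizons $2^j$ and confidences $\delta=2^{-j-1}$, for $j=0,1,2,\dots$. Let $\pi^k$ be the $k$-th policy of the base learner, and let $\pi^0$ be the policy that picks every action uniformly at random.

\begin{algorithm}[ht]
\caption{Fair-SliceQ}\label{alg:fair}
\textbf{Input:} privacy level $\epsilon$
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE Obtain $\pi^k$ from the base learner. Choose one of the users $2k-1$ and $2k$ by a fair coin.
\STATE The chosen user performs round $k$ of the base learner.
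\STATE The other user follows a uniformly random policy from $\pi^0,\pi^1,\dots,\pi^k$ and sends nothing.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Nash and $p$-mean regret in the local model]\label{thm:fair}
Fair-SliceQ is $\epsilon$-LDP. On every MDP, for all $T\ge1$ and all $p\in[0,1]$,
\[
\R^p_T\le C\,\frac{SH}{\epsilon}\sqrt{\frac{AH_p}{T}}\ \log^9(2SAHT).
\]
\end{theorem}

For $S=H=1$ and $p=0$, this is the local rate of \cite{dpncb} up to logarithms.

\section{The Joint Price of Privacy and Fairness}

\begin{theorem}[Lower bounds in the local model]\label{thm:lower}
Let $S,H\ge3$, $T\ge1$ and $p\in[0,1]$. Every $\epsilon$-LDP algorithm, including those that use randomized history-dependent policies, satisfies
\[
\sup_{\rm MDP}\AR_T\ge c\min\Big\{1,\frac{SH}{\epsilon}\sqrt{\frac AT}\Big\},\qquad
\sup_{\rm MDP}\R^p_T\ge c\min\Big\{1,\frac{SH}{\epsilon\log(SH)}\sqrt{\frac{AH_p}{T}}\Big\}.
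\]
\end{theorem}

Theorems~\ref{thm:fair} and~\ref{thm:lower}, together with the trivial bound $\R^p_T\le1$, give the minimax rate stated in the abstract.

\begin{remark}[The two costs interact]\label{rem:contrast}
Without privacy, the algorithm of \cite[Theorem 2]{settling} has total regret $\widetilde O(\sqrt{SAH\mu^*T})$ in our units, with high probability. Use it, with the same restarts, as the base learner. Lemma~\ref{lem:wrapper} then gives Nash regret $\widetilde O(\sqrt{SAH/T}+SAH^2/T)$. The leading term is the minimax average regret \cite{domingues}. So a factor $\sqrt H$ in the leading term appears neither in non-private MDPs nor in private bandits.
\end{remark}

\section{Analysis and Proof Sketch}

We outline the arguments here. Appendix~\ref{app:proofs} contains the complete proofs.

\paragraph{Upper bounds}
We work on a good event $\cE$, on which every sum $Y_i$ is close to the sum of its conditional means. Then all intervals are correct, and $V_t(s)\ge P[r+V_t](s,a)$ for all $t,s,a$. This inequality limits how the difference of two value functions can vary along a trajectory.

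\begin{lemma*}[Informal]
Let $j\le k$. Along a trajectory of any policy $\pi$, the upward crossings of a fixed level by $V_j-V_k$ have expected total overshoot at most $V_j(\rho)-\mu(\pi)$.
\end{lemma*}

\begin{lemma*}[Informal]
The regret caused by a probe $g$ at a pair $x$ is at most the smaller of two prices. Measuring it for $m$ rounds costs $\widetilde O(\sqrt{\gamma_gm}/\epsilon)$. Ignoring it costs $O(Pg(x))$ per visit.
\end{lemma*}

Always paying the first price is too expensive, because there are many short-lived probes of large scale. In the analysis we pay it in two situations: when the value of the current state is itself falling quickly, and when the pair receives a burst of visits. Both are rare, since values only decrease and bursts use up a pair's visits. In the remaining cases the probe is nonzero only at an upward crossing. Ignoring it then costs a small fraction of the quantity we are bounding, and that fraction can be absorbed.

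For Theorem~\ref{thm:fair}, suppose the base learner has regret $G\sqrt k$ after $k$ rounds. Then only $O((G/\mu^*)^2)$ users get less than $\mu^*/4$, and each of them gets at least $\mu^*A^{-H}/(4T)$. Optimizing over $\mu^*$ produces the factor $\sqrt{H_p}$.

\paragraph{Lower bounds}
The hard MDP has a \emph{gate} followed by a \emph{lock}. The gate has $\Theta(SH)$ rarely visited states, each with a secret action, and is slow to learn under local privacy. The lock has $\Theta(H)$ secret actions in series. It cannot be learned until users pass the gate, so early users receive only $e^{-\Omega(H)}\mu^*$.

Nash regret depends on expected utilities, so we must also rule out success with exponentially small probability. A testing bound with constant error does not suffice. We instead compare likelihoods, transcript by transcript, with an MDP in which every secret action has an indistinguishable decoy.

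\section{Conclusion}

We have determined the minimax average, Nash and $p$-mean regret of locally private tabular reinforcement learning, up to logarithms. Privacy and fairness remain compatible in MDPs, but Nash fairness multiplies the cost of local privacy by $\sqrt H$. The results are theoretical, and we have not optimized constants or logarithms. They do not settle the optimal rates for time-homogeneous MDPs, for a mechanism fixed in advance, for large $\epsilon$, or for $p<0$.

\appendix

\section{Related Work}

\paragraph{Fair and private bandits.}
Barman et al.\ \cite{barman} introduced Nash regret. It was extended to linear bandits in \cite{sawarni,sarkarlinear}, to $p$-means in \cite{krishna}, and to private bandits in \cite{dpncb}. Locally private bandits with average regret were studied in \cite{ren}. Lemma~\ref{lem:wrapper} uses the split into early and late users from \cite{barman}, together with the standard device of replaying a random past policy.

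\paragraph{Private reinforcement learning.}
Vietri et al.\ \cite{vietri} considered a trusted learner. Garcelon et al.\ \cite{garcelon} introduced the local model and proved a lower bound $\Omega(H\sqrt{SAT}/\epsilon)$ in the usual units. Chowdhury and Zhou \cite{chowdhury} and Qiao and Wang \cite{qiao} treated time-inhomogeneous MDPs.

The closest work is by Richard \cite{richard}, who considers time-homogeneous MDPs and also allows the initial distribution to vary between users. He settles the case $H=1$ up to a factor $\sqrt{\log A}$. For general $H$ he proves the bounds $\Omega(HS\sqrt{AT}/\epsilon)$ and $\widetilde O(H^2S^2\sqrt{AT}/\epsilon)$. He also observed that a public deterministic policy lets reports be indexed by states alone, which saves a factor $\sqrt A$; our algorithm does the same. The preprint \cite{negative} gives a lower bound of order $H^2S\sqrt T/\epsilon$ in Richard's model, where the mechanism is fixed in advance. Theorem~\ref{thm:lower} uses inhomogeneous MDPs and applies to adaptive mechanisms.

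\paragraph{Techniques.}
Estimating differences of value functions comes from variance-reduced value iteration \cite{sidford} and the reference-advantage decomposition \cite{advantage}. Jin et al.\ \cite{truncated} truncate value updates to control their variance. Our dyadic schedule is that of the binary counter \cite{chan}, and one-bit reports with public randomness appear in \cite{bassily}. Lemma~\ref{lem:crossing} combines a discrete form of Tanaka's formula with the total variance argument of \cite{azar}. Spreading the unknown states over $\Theta(H)$ layers follows \cite{domingues}, and combination locks are classical. The main new steps are the slicing with its charging argument (Lemma~\ref{lem:charge}) and the decoy comparison (Lemma~\ref{lem:decoy}).

\section{Privacy Analysis of Algorithm~\ref{alg:base}}\label{app:privacy}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
We have $t\in I_k$ exactly when $k$ is a positive integer obtained from $t$ by erasing zero or more of its lowest binary ones. So at most $L$ creation rounds, and at most $L^2$ probes, are active at any time.

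On every run, $0\le V_t\le V_0$. Hence each probe and its thresholds lie in $[0,\gamma_g]$, and $|X_h|\le2L^2\le B$ for every trajectory. The stopping rule gives $|X|\le2B$. Each of the two messages therefore has probability between $\frac12(1-\tanh(\epsilon/2))$ and $\frac12(1+\tanh(\epsilon/2))$. The ratio of these numbers is $e^\epsilon$.
\end{proof}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:avg}}

Let $\cF_t$ be the learner's history just before the signs of round $t$ are drawn. It determines $V_t$, $\pi_t$, the active probes and their intervals. For $x=(s,a)$ with $s\in\cS_h$, define
\[
d_t(x)=\Pr(x_h=x,\ \kappa\ge h\mid\cF_t).
\]
This is at most the probability that $\pi_t$ visits $x$. In particular $\sum_xd_t(x)\le H$, and $d_t(s,a)=0$ unless $a=\pi_t(s)$. All sums over rounds are restricted to $t\le T$, and we set $V_t=V_T$ for $t>T$. Note that $L\ge5$ and $\eta HT\le1/16$.

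\begin{lemma}[Unbiased reports]\label{lem:unbiased}
For every active $g$, every $x=(s,\pi_t(s))$ and $i\in\{1,2\}$,
\[
\E\big[\sqrt{\gamma_g}\,\zeta_{g,s,i}Z_t\mid\cF_t\big]=d_t(x)\big(Pg(x)-c_{g,i}(x)\big).
\]
\end{lemma}

\begin{proof}
Let $s\in\cS_h$. We may replace $Z_t$ by its conditional mean $X=\sum_{h'}\one\{\kappa\ge h'\}X_{h'}$. Condition on the trajectory $\tau$, which is independent of the signs. The event $\{\kappa\ge h'\}$ involves only signs of layers before $h'$, and $X_{h'}$ is linear in the signs of layer $h'$.

The terms with $h'<h$ do not involve $\zeta_{g,s,i}$. The terms with $h'>h$ have mean zero given the signs of earlier layers. So only $h'=h$ contributes, and it gives
\[
\Pr(\kappa\ge h\mid\tau,\cF_t)\,\one\{s_h=s\}\big(g(r_h,s_{h+1})-c_{g,i}(x)\big).
\]
The first factor depends only on the trajectory up to $s_h$. The Markov property completes the proof.
\end{proof}

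Fix $g$, $x=(s,a)$ and $i$. In each round where $g$ is active and $\pi_t(s)=a$, consider $\sqrt{\gamma_g}\zeta_{g,s,i}Z_t$ minus its conditional mean. Let $\cE$ be the event that, for all $g,x,i$ and $m$, every sum of $m$ consecutive such terms has absolute value at most $\beta\sqrt{\gamma_gm}$.

\begin{lemma}[Good event]
$\Pr(\cE)\ge1-\delta$.
\end{lemma}

\begin{proof}
Fix a starting round, a probe active in that round, and $x,i,m$. Take the first $m$ terms from that round on, padded with zeros if there are fewer. They are martingale differences, each conditionally confined to an interval of length $2b\sqrt{\gamma_g}$. By the Azuma--Hoeffding inequality, the bound fails with probability at most $2e^{-\beta^2/(2b^2)}=2e^{-4.5L}$. The number of choices is at most $2L^2NAT^2\le\delta8^L/4$. A union bound finishes the proof.
\end{proof}

Using the interval in force when round $t$ is played, define
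\[
e_{g,t}(x)=Pg(x)-\ell+2\omega,\qquad\err_t=\sum_xd_t(x)\sum_{g\text{ active}}e_{g,t}(x).
\]
Let $m_k(s,a)$ be the number of rounds $t\in I_k$ with $\pi_t(s)=a$, and let $\nu_k(x)=\sum_{t\in I_k}d_t(x)$. Put $\Lambda=32\beta\sqrt L$, which is at most $CL^3/\epsilon$. For a probe $g$ created in round $k$, define
\[
\Psi_g(x)=\min\big\{\Lambda\sqrt{\gamma_gm_k(x)},\ \nu_k(x)\,Pg(x)\big\}.
\]

\begin{lemma}[Measure or ignore]\label{lem:interval}
On $\cE$, every interval contains $Pg(x)$ at all times. Moreover, for a probe $g$ created in round $k$,
\[
\sum_{t\in I_k}d_t(x)e_{g,t}(x)\le2\Psi_g(x)+2\eta\,\nu_k(x).
\]
\end{lemma}

\begin{proof}
Fix $g$ and $x=(s,a)$, and drop them from the notation. A \emph{stage} is a maximal run of rounds with the same interval, counting only rounds with $\pi_t(s)=a$. After $m$ rounds of a stage, in which the $d_t(x)$ sum to $\nu$, the event $\cE$ gives
\begin{equation}\label{eq:stage}
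|Y_i-\nu(Pg-c_i)|\le\beta\sqrt{\gamma m}.
\end{equation}
So the first test fires only if $Pg>c_1$, and the second only if $Pg<c_2$. This proves the first claim.

Since $\omega\le\ell+\eta$ and $\ell\le Pg$, we have $e_{g,t}\le2Pg+2\eta$. This gives the bound corresponding to the second term of $\Psi$.

For the first term, note that $e_{g,t}\le2\eta$ once $u-\ell\le\eta$. By \eqref{eq:thresholds}, every update either multiplies $u-\ell$ by at most $2/3$ or doubles $\ell+\eta$. There are at most $2L$ updates of the first kind and $L$ of the second. Hence at most $4L$ stages have $u-\ell>\eta$.

Take such a stage, with $m$ rounds, and let $\nu$ be the sum of $d_t(x)$ over its first $m-1$ rounds. No test fired in those rounds. By \eqref{eq:stage}, both $\nu(Pg-c_1)$ and $\nu(c_2-Pg)$ are at most $2\beta\sqrt{\gamma m}$. Adding them gives $\nu\omega\le4\beta\sqrt{\gamma m}$. As $e_{g,t}=Pg-c_1+3\omega$, these rounds contribute at most $14\beta\sqrt{\gamma m}$. The last round contributes at most $2\gamma\le2\beta\sqrt{\gamma m}$. By the Cauchy--Schwarz inequality, all these stages together contribute at most $16\beta\sqrt{4L\gamma m_k(x)}=\Lambda\sqrt{\gamma m_k(x)}$.
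\end{proof}

Call $V$ a \emph{supersolution} if $0\le V\le V_0$ and its slack
\[
\sigma_V(s,a)=V(s)-P[r+V](s,a)
\]
is nonnegative everywhere. Write $\E^\pi_s\sum_h$ for the expected sum over the remaining steps of a trajectory of $\pi$ started at $s$. Telescoping gives
\begin{equation}\label{eq:telescope}
\E^\pi_s\sum_h\sigma_V(x_h)=V(s)-V^\pi(s).
\end{equation}
In particular, every supersolution satisfies $V(\rho)\ge\mu^*$.

\begin{lemma}[Optimism]\label{lem:optimism}
On $\cE$, every $V_t$ is a supersolution. For $x=(s,\pi_t(s))$ we have $\sigma_{V_t}(x)\le\sum_{g\text{ active}}e_{g,t}(x)+L\eta$.
\end{lemma}

\begin{proof}
Let $k_1<\dots<k_j=t$ be the creation rounds of the active probes. Then $k_1$ is a power of two, and $k_i-w(k_i)=k_{i-1}$ for $i>1$. For $y\in[0,1]$,
\[
\sum_{\gamma\in\{2^{-1},\dots,2^{-L}\}}\min\{\gamma,(y-\gamma)_+\}=(y-\eta)_+.
\]
So the sum of the active probes lies between $1-r-V_t(s')-L\eta$ and $1-r-V_t(s')$.

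The probes created in round $t$ have $\ell=0$, so we may include them in the sum that defines $Q_t$. Lemma~\ref{lem:interval} gives $0\le Pg-\ell_g\le e_{g,t}$, and therefore
\[
P[r+V_t]\ \le\ 1-\sum_g\ell_g\ \le\ P[r+V_t]+L\eta+\sum_ge_{g,t}.
\]
We have $Q_0\ge P[r+V_0]$. If $Q_{t-1}\ge P[r+V_{t-1}]$, then $V_t\le V_{t-1}$ and the left inequality give $Q_t\ge P[r+V_t]$. The first claim follows by induction. The second follows from the right inequality and $V_t(s)=Q_t(x)$.
\end{proof}

\begin{lemma}[Crossings and variances]\label{lem:crossing}
Let $U\ge V$ be supersolutions, let $\Delta=U-V$, and let $\gamma>0$. For every Markov policy $\pi$ and every state $s$:
\begin{enumerate}
\item[(a)] $\E^\pi_s\sum_h\one\{\Delta(s_h)\le\gamma\}\,(\Delta(s_{h+1})-\gamma)_+\le U(s)-V^\pi(s)$.
\item[(b)] If $g=\min\{\gamma,(\Delta-\gamma)_+\}$, then $\E^\pi_s\sum_h(g(s_{h+1})-Pg(x_h))^2\le4\gamma$.
\item[(c)] If $g=1-r-V(s')$, then $\E^\pi_s\sum_h(g(r_h,s_{h+1})-Pg(x_h))^2\le2$.
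\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be concave on $[0,\infty)$, with $\psi(0)=0$ and a supergradient $\psi'$ taking values in $[0,1]$. Put
\[
D_\psi(y,z)=\psi(z)+\psi'(z)(y-z)-\psi(y)\ge0.
\]
We have $P\Delta(x_h)-\Delta(s_h)=\sigma_V(x_h)-\sigma_U(x_h)\le\sigma_V(x_h)$. Telescoping $\psi(\Delta(s_h))$ and using \eqref{eq:telescope},
\begin{equation}\label{eq:tanaka}
\E^\pi_s\sum_hD_\psi\big(\Delta(s_{h+1}),\Delta(s_h)\big)\le\psi(\Delta(s))+V(s)-V^\pi(s)\le U(s)-V^\pi(s).
\end{equation}

For (a), take $\psi(y)=\min\{y,\gamma\}$ and $\psi'(y)=\one\{y\le\gamma\}$. Then $D_\psi(y,z)=(y-\gamma)_+$ whenever $z\le\gamma$.

For (b), write $\bar y=\min\{y,2\gamma\}$ and take $\psi'(y)=1-\bar y/(2\gamma)$. Then
\[
D_\psi(y,z)=\frac1{2\gamma}\int_z^y(\bar v-\bar z)\,dv\ge\frac{(\bar y-\bar z)^2}{4\gamma}.
\]
Since $g=(\bar\Delta-\gamma)_+$, \eqref{eq:tanaka} gives $\E^\pi_s\sum_h(g(s_{h+1})-g(s_h))^2\le4\gamma$. Centering at the conditional mean can only decrease this sum.

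For (c), we have $(r+V(s'))^2\le V(s')^2+2r$, because $r+V(s')\le1$. Also $(P[r+V](x_h))^2\ge V(s_h)^2-2\sigma_V(x_h)$. After telescoping $V^2$, the expected sum of conditional variances is at most $2\E^\pi_s\sum_h(r_h+\sigma_V(x_h))=2V(s)\le2$.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
On $\cE$, $\ V_t(\rho)-\mu(\pi_t)\le2\,\err_t+(HL+3)\eta$.
\end{lemma}

\begin{proof}
Both sides are determined by $\cF_t$. Fix a history in which the intervals are correct and the conclusions of Lemma~\ref{lem:optimism} hold up to round $t$. All probabilities below are conditional on this history only.

We first bound $\Pr(\kappa<H)$. Split $X_h=X_h'+X_h''$ according to $g-c_{g,i}=(g-Pg)+(Pg-c_{g,i})$.

Let $\chi_h=\sum_g(g(r_h,s_{h+1})-Pg(x_h))^2/\gamma_g$, which is at most $L^2$. By Lemma~\ref{lem:crossing}(b,c), the remaining sum of the $\chi_h$ has mean at most $4L^2$ from any state. So it exceeds $8L^2$ with probability at most $1/2$. Cut the trajectory each time the sum since the previous cut exceeds $8L^2$. Each piece contributes at most $9L^2$. The strong Markov property then gives $\Pr(\sum_h\chi_h>9L^3)\le2^{-L}=\eta$.

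Given a trajectory with $\sum_h\chi_h\le9L^3$, the squared coefficients of the signs in $\sum_hX_h'$ add up to at most $18L^3$. By Hoeffding's maximal inequality, some partial sum of the $X'_h$ exceeds $B/2=6L^2$ in absolute value with probability at most $2e^{-L}\le2\eta$.

Given the trajectory, the terms $\one\{\kappa\ge h\}X_h''$ are martingale differences in the signs. Since $|Pg-c_{g,i}|\le\min\{\gamma_g,e_{g,t}\}$,
\[
\E\Big(\sum_{h\le\kappa}X_h''\Big)^2=\sum_xd_t(x)\sum_{g,i}\frac{(Pg(x)-c_{g,i}(x))^2}{\gamma_g}\le2\,\err_t.
\]
If $\kappa<H$ then $|X|>B$, so one of its two parts exceeds $B/2$ in absolute value. Chebyshev's inequality gives
\[
\Pr(\kappa<H)\le3\eta+8\,\err_t/B^2\le3\eta+\err_t.
\]

Now apply \eqref{eq:telescope} to $V_t$ and $\pi_t$. By Lemma~\ref{lem:optimism}, the steps $h\le\kappa$ contribute at most $\err_t+HL\eta$. Given the signs, $\kappa$ is a stopping time for the trajectory, and the expected slack remaining after it is at most $1$. So the later steps contribute at most $\Pr(\kappa<H)$.
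\end{proof}

For a power of two $n\le T$, call $[n,2n)$ an \emph{epoch}. Every probe lives inside the epoch in which it is created. Define
\[
E_n=\sum_{t\in[n,2n)}\big(V_t(\rho)-\mu(\pi_t)\big),\qquad\bar E_n=\sum_{t\in[n,2n)}\big(V_n(\rho)-\mu(\pi_t)\big).
\]

\begin{lemma}[Charging]\label{lem:charge}
Assume $\cE$. Fix an epoch $[n,2n)$, powers of two $m\le w\le n/2$, a scale $\gamma\in\{2^{-1},\dots,2^{-L}\}$ and a number $\lambda\ge1$. Let $\cK$ be the set of rounds $k$ in the epoch with $w(k)=w$, and put $F=\Lambda N\sqrt{2\lambda An}$. Then
\[
\sum_{k\in\cK}\ \sum_{x:\ m\le m_k(x)<2m}\Psi_{g_{k,\gamma}}(x)\le3F+\frac{\bar E_n}{\lambda}.
\]
\end{lemma}

\begin{proof}
Call the pairs $(k,x)$ in the sum \emph{items}. Each item contributes at most $z=\Lambda\sqrt{2\gamma m}$. The number $W^*=\sqrt{\lambda An\gamma m}$ satisfies
\begin{equation}\label{eq:balance}
NA\,\frac{\lambda n}{W^*}\,z=F=N\,\frac{W^*}{\gamma m}\,z.
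\end{equation}
The ranges $[k-w,k+w)$, for $k\in\cK$, are disjoint dyadic intervals. In each round the policy prescribes one action at each state. So a dyadic interval of length $W\ge2w$ contains at most $W/m$ items with a given state $s$.

If $W^*<2w$, there are at most $NAn/(2w)\le NAn/W^*$ items. If $W^*>n$, there are at most $Nn/m\le NW^*/(\gamma m)$ items. In both cases the sum is at most $F$, by \eqref{eq:balance}.

Otherwise let $W$ be the power of two with $W\le W^*<2W$, so that $2w\le W\le n$. Split the epoch into $n/W$ blocks $J=[j,j+W)$. Put $\Delta_J=V_j-V_{j+W}$ and $\bar\nu(x)=\sum_{t\in[n,2n)}d_t(x)$. Consider an item $(k,x)$ with $k\in J$ and $x=(s,a)$.

\emph{Falling states: $\Delta_J(s)>\gamma$.} Since $\sum_J\Delta_J(s)\le1$, this happens in at most $1/\gamma$ blocks for each $s$. These items contribute at most $N\frac W{\gamma m}z\le F$.

\emph{Bursts: $\nu_k(x)>\frac W{\lambda n}\bar\nu(x)$.} Since $\sum_{k\in\cK}\nu_k(x)\le\bar\nu(x)$, this happens for at most $\lambda n/W$ values of $k$ for each $x$. These items contribute at most $NA\frac{\lambda n}Wz\le2F$.

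\emph{All other items.} Here we use $\Psi_{g_{k,\gamma}}(x)\le\frac W{\lambda n}\bar\nu(x)\,Pg_{k,\gamma}(x)$. The map $y\mapsto(y-\gamma)_+$ is superadditive on $[0,\infty)$, and the $V_t$ decrease. Hence $\sum_{k\in\cK\cap J}g_{k,\gamma}\le(\Delta_J-\gamma)_+$. These items therefore contribute at most
\[
\frac W{\lambda n}\sum_J\ \sum_{t\in[n,2n)}\ \sum_{x=(s,a)}d_t(x)\,\one\{\Delta_J(s)\le\gamma\}\,P\big[(\Delta_J-\gamma)_+\big](x).
\]
Lemma~\ref{lem:crossing}(a) is a deterministic statement about any two supersolutions and any policy. So it applies to $V_j$, $V_{j+W}$ and $\pi_t$, whatever the order of $j$ and $t$. It bounds the innermost sum by $V_j(\rho)-\mu(\pi_t)\le V_n(\rho)-\mu(\pi_t)$. There are $n/W$ blocks, so the total is at most $\bar E_n/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Assume $\cE$. By Lemmas~\ref{lem:round} and~\ref{lem:interval}, and since $\eta HT\le1/16$,
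\[
E_n\le4\sum_g\sum_x\Psi_g(x)+L^2,
\]
where $g$ ranges over the probes of the epoch. The probe created in round $n$ has $\sum_x\Psi_g(x)\le\Lambda\sum_x\sqrt{m_n(x)}\le\Lambda N\sqrt{An}$.

For the other probes, terms with $m_k(x)=0$ vanish. The remaining terms are covered by at most $L^3$ triples $(m,w,\gamma)$. Lemma~\ref{lem:charge} with $\lambda=16L^3$ gives
\[
E_n\le G_0\sqrt n+\tfrac14\bar E_n,\qquad G_0=CL^8N\sqrt A/\epsilon\ge1.
\]

Since $V_t(\rho)\ge\mu^*$, we have $\bar E_n\le E_n+n(V_n(\rho)-\mu^*)$. For $n\ge2$, each of the $n/2$ terms of $E_{n/2}$ is at least $V_n(\rho)-\mu^*$. Hence $\bar E_n\le E_n+2E_{n/2}$, and
\[
E_n\le\tfrac43G_0\sqrt n+\tfrac23E_{n/2}.
\]
As $E_1\le1$, induction gives $E_n\le4G_0\sqrt n$. The regret up to round $t$ is at most the sum of $E_n$ over the powers of two $n\le t$, which is at most $14G_0\sqrt t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fair}}

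We may assume $\mu^*>0$. For $y\in[0,1]$, let $\phi_p(y)=(1-y^p)/p$ and $\phi_0(y)=\log(1/y)$. This function is nonnegative, convex and decreasing, and
\begin{equation}\label{eq:phi}
\tfrac12\min\{1/p,\log(1/y)\}\le\phi_p(y)\le\min\{1/p,\log(1/y)\}.
\end{equation}
Put $\Phi=\frac1T\sum_t\phi_p(v_t/\mu^*)$. The $p$-mean of the ratios $v_t/\mu^*$ is $(1-p\Phi)^{1/p}$, or $e^{-\Phi}$ if $p=0$. In both cases it lies between $1-\Phi$ and $e^{-\Phi}$, so
\begin{equation}\label{eq:sandwich}
\mu^*(1-e^{-\Phi})\le\R^p_T\le\mu^*\Phi.
\end{equation}

\begin{lemma}[From average regret to welfare]\label{lem:wrapper}
Suppose the base learner satisfies $\E\sum_{j=1}^k(\mu^*-\mu(\pi^j))\le G\sqrt k$ for all $k\le T$, where $G\ge\mu^*$. Let $K_p=\min\{1/p,\log(4TA^H)\}$. Then Algorithm~\ref{alg:fair} satisfies
\[
\R^p_T\le\min\Big\{\mu^*,\ \frac{20G}{\sqrt T}+\frac{32G^2K_p}{\mu^*T}\Big\}\le26\,G\sqrt{\frac{K_p}T}.
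\]
\end{lemma}

\begin{proof}
The replayed policy in pair $k$ has expected regret at most $(\mu^*+G\sqrt k)/(k+1)\le2G/\sqrt k$. Hence $\sum_{t\le T}(\mu^*-v_t)\le5G\sqrt T$.

Each user in pair $k$ is the replaying one with probability $1/2$, so $v_t\ge\frac12(\mu^*-2G/\sqrt k)$. Thus at most $32(G/\mu^*)^2$ users have $v_t<\mu^*/4$. Since $\mu(\pi^0)\ge A^{-H}\mu^*$, every user has $v_t\ge\mu^*/(4TA^H)$.

By \eqref{eq:phi}, each user with $v_t<\mu^*/4$ has $\phi_p(v_t/\mu^*)\le K_p$. Every other user has $\phi_p(v_t/\mu^*)\le4(1-v_t/\mu^*)$. The first inequality now follows from \eqref{eq:sandwich}. The second uses $\min\{\mu^*,y/\mu^*\}\le\sqrt y$ and $K_p\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Each user either runs the mechanism of Algorithm~\ref{alg:base} or sends nothing, so privacy follows from Theorem~\ref{thm:privacy}. Sum Theorem~\ref{thm:avg} over the restarts. The failure event of each restart adds at most $1/2$ to the expected regret. So Lemma~\ref{lem:wrapper} applies with $G=C\log^8(2SAHT)\,SH\sqrt A/\epsilon$. Finally, $K_p\le H_p\log(4AT)$.
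\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instances.}
Let $h_0=\lfloor H/3\rfloor\ge H/5$ and $n=(S-2)h_0\ge SH/15$. Fix parameters $q\in(0,1]$ and $D\in[1,h_0]$. Each layer has a dead state, an idle state and $S-2$ test states. A user starts alive with probability $q$. Dead users stay dead and earn nothing. Living users are placed as follows.
\begin{itemize}
\item \emph{Gate} (the first $h_0$ layers). Independently in each layer, a living user is placed in each test state with probability $D/n$. With the remaining probability $1-D/h_0$ she is idle.
\item \emph{Lock} (the next $h_0$ layers). A living user is placed in one designated test state of the layer.
\item \emph{Payoff} (the remaining layers). A living user is idle and earns $1/H$ per step. There are no other rewards.
\end{itemize}
Idle users stay alive. At a test state $i$, a secret action $\theta_i$ keeps the user alive, and any other action keeps her alive with probability $1/A$.

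Let $\pass_\theta(\pi)$ be the probability that a user who starts alive survives the gate. Let $\surv_\theta(\pi)\le\pass_\theta(\pi)$ be the probability that she survives the lock as well. Then
\[
\mu(\pi)=\mu^*\surv_\theta(\pi),\qquad\mu^*=q(H-2h_0)/H\ge q/3.
\]

\paragraph{Decoys.}
Let $I$ be a set of test states, and let $\xi_i$, for $i\in I$, be independent uniform actions. In the \emph{decoy MDP} $(\theta,\xi)$, the actions $\theta_i$ and $\xi_i$ keep the user alive at $i\in I$, and all other actions kill her. States outside $I$ are unchanged. Averaging over $\xi_i$ recovers the original transition law at $i$. The functions $\pass_\theta$ and $\surv_\theta$ always refer to the original MDP.

\begin{lemma}[Decoy comparison]\label{lem:decoy}
Fix $\theta$ and $I$. Suppose that, for every $\xi$, a policy $\pi$ visits $i\in I$ with probability at most $\alpha_i(\pi)$ in the decoy MDP. Let $f\ge0$ be a function of the learner's randomness and its first $t_0-1$ messages. Then
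\[
\E_\theta\big[fe^{-\Gamma}\big]\le\E_\xi\,\E_{\theta,\xi}[f],\qquad\text{where }\ \Gamma=\frac{3\epsilon^2}A\sum_{t<t_0}\sum_{i\in I}\alpha_i(\pi_t)^2.
\]
Here $\E_\theta$ and $\E_{\theta,\xi}$ refer to running the algorithm on the original and on the decoy MDP.
\end{lemma}

\begin{proof}
Consider one round, with policy $\pi$ and mechanism $\cM$. Let $\mathsf P$ and $\mathsf P_\xi$ be the laws of the message in the two MDPs. A trajectory visits each state at most once, so $\mathsf P=\E_\xi\mathsf P_\xi$.

These MDPs have finitely many trajectories. For $\mathsf P$-almost every message $z$, the densities $\frac{d\cM(\cdot\mid\tau)}{d\mathsf P}(z)$ are within a factor $e^\epsilon$ of each other, and a weighted average of them equals $1$. So they are at least $1/e$ and differ by at most $e^\epsilon-1$. Fix such a $z$, and let $F_\xi=\frac{d\mathsf P_\xi}{d\mathsf P}(z)$. Then $F_\xi\ge1/e$ and $\E_\xi F_\xi=1$.

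Let $\xi^{(i)}$ be $\xi$ with $\xi_i$ replaced by $\theta_i$. Let $d(i,a)$ be the probability of visiting $i$ and playing $a$ in the decoy MDP; it does not depend on $\xi_i$. The MDPs for $\xi$ and $\xi^{(i)}$ can differ only at the pair $(i,\xi_i)$. So their trajectory laws are within total variation distance $d(i,\xi_i)$, and
\[
|F_\xi-F_{\xi^{(i)}}|\le(e^\epsilon-1)\,d(i,\xi_i).
\]
The mean of $d(i,\xi_i)^2$ over $\xi_i$ is at most $\alpha_i(\pi)^2/A$. Also $(e^\epsilon-1)^2\le3\epsilon^2$. The Efron--Stein inequality gives
\[
\operatorname{Var}_\xi F_\xi\le\sum_{i\in I}\E_\xi\big(F_\xi-F_{\xi^{(i)}}\big)^2\le\frac{3\epsilon^2}A\sum_{i\in I}\alpha_i(\pi)^2.
\]
Since $\log y\ge(y-1)-(y-1)^2$ for $y\ge1/e$, we get $\E_\xi\log F_\xi\ge-\operatorname{Var}_\xi F_\xi$.

The likelihood ratio of a whole transcript is the product of the one-round ratios $F_{t,\xi}$. For almost every transcript, Jensen's inequality gives
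\[
\E_\xi\prod_{t<t_0}F_{t,\xi}\ge\exp\Big(\sum_{t<t_0}\E_\xi\log F_{t,\xi}\Big)\ge e^{-\Gamma}.
\]
Multiply by $f$ and take $\E_\theta$.
\end{proof}

From now on the secrets $\theta_i$ are independent and uniform, and $\E$ averages over them too. We will choose the parameters so that
\begin{equation}\label{eq:budget}
(t_0-1)\,q^2\le\frac{An^2}{100\,\epsilon^2D^2}.
\end{equation}

\begin{lemma}[The gate stays closed]\label{lem:gate}
Assume \eqref{eq:budget}, and let $j=\lceil n/D\rceil$. Then $\E[\pass_\theta(\pi_t)^j]\le e^{-n/32}$ for every $t\le t_0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:decoy} to the $n$ test states of the gate, with $\alpha_i=qD/n$. By \eqref{eq:budget}, $\Gamma\le n/32$. It remains to prove the bound $e^{-n/16}$ when $\pi_t$ is learned on the decoy MDP.

That MDP depends on the gate secrets only through the unordered sets $\{\theta_i,\xi_i\}$. Given these sets and $\pi_t$, the gate secrets are independent, and each is uniform in its set.

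The number $\pass_\theta(\pi_t)^j$ is the probability that $j$ independent living users all pass the original gate. Draw in advance the list of test states that each of them will meet if she stays alive. Then run the users one after another. Consider the first visit to a listed state $i$ with $\theta_i\ne\xi_i$. Nothing so far depends on which element of the set is the secret. So the action is wrong with probability at least $1/2$, and the user dies with probability at least $\frac12(1-1/A)\ge\frac14$.

The events $\{\theta_i\ne\xi_i\}$ are independent of each other and of the lists, and each has probability at least $1/2$. Hence all users survive with probability at most $\E(7/8)^K$, where $K$ is the number of distinct listed states.

Each state is listed with probability $1-(1-D/n)^j\ge1/2$. Different layers are independent. Within a layer, the indicators of being listed are the occupancy indicators of a balls-and-bins experiment, so they are negatively associated \cite{dubhashi}. The mean of a product of nonnegative decreasing functions of such variables is at most the product of the means. Thus $\E(7/8)^K\le(15/16)^n\le e^{-n/16}$.
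\end{proof}

\begin{lemma}[The lock stays closed]\label{lem:lock}
Assume \eqref{eq:budget} with $D=256\log(SH)\le h_0$. Then $\E[\surv_\theta(\pi_t)]\le e^{-h_0/128}$ for every $t\le t_0$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the event that $\frac1{t_0}\sum_{t'\le t_0}\pass_\theta(\pi_{t'})>n^{-2}$. We have $j\le2n/D$, so $n^{2j}\le e^{n/64}$. By Markov's inequality, convexity of $y\mapsto y^j$ and Lemma~\ref{lem:gate},
\[
\Pr(\mathcal B)\le n^{2j}e^{-n/32}\le e^{-n/64}\le e^{-h_0/64}.
\]

Now apply Lemma~\ref{lem:decoy} to the $h_0$ designated states of the lock, with $\alpha_i(\pi)=q\,\pass_\theta(\pi)$. If $t_0=1$ then $\Gamma=0$. Otherwise $t_0\le2(t_0-1)$, and outside $\mathcal B$ condition \eqref{eq:budget} gives
\[
\Gamma\le\frac{3\epsilon^2}A\,h_0q^2\,\frac{t_0}{n^2}\le\frac{h_0}{32}.
\]

Suppose $\pi_t$ is learned on this decoy MDP. As in the proof of Lemma~\ref{lem:gate}, each lock state with $\theta_i\ne\xi_i$ kills a user of the original MDP with conditional probability at least $1/4$. So $\surv_\theta(\pi_t)$ has mean at most $(7/8)^{h_0}$ in the decoy experiment. Taking $f=\surv_\theta(\pi_t)$ in Lemma~\ref{lem:decoy}, we obtain
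\[
\E[\surv_\theta(\pi_t)]\le\Pr(\mathcal B)+e^{h_0/32}(7/8)^{h_0}\le2e^{-h_0/64}\le e^{-h_0/128}.
\]
The last step uses $h_0\ge256$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For average regret, take $D=1$, $t_0=T$ and $q=\min\{1,\frac n{10\epsilon}\sqrt{A/T}\}$. Then \eqref{eq:budget} holds and $j=n$. Lemma~\ref{lem:gate} and Jensen's inequality give $\E[\pass_\theta(\pi_t)]\le e^{-1/32}$ for all $t\le T$. Hence some $\theta$ has $\AR_T\ge(1-e^{-1/32})\,q/3$. This is the first bound.

If $h_0<256\log(SH)$, then $H_p\le H\le1280\log(SH)$. The second bound then follows from the first by Remark~\ref{rem:order}. Otherwise take
\[
D=256\log(SH),\qquad t_0=\lceil T/H_p\rceil\le T,\qquad q=\min\Big\{1,\frac n{10\epsilon D}\sqrt{\frac{AH_p}T}\Big\}.
\]
Then \eqref{eq:budget} holds. By Lemma~\ref{lem:lock}, some $\theta$ has $\frac1{t_0}\sum_{t\le t_0}v_t/\mu^*\le e^{-h_0/128}$. Since $\phi_p$ is nonnegative, convex and decreasing, \eqref{eq:phi} gives
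\[
\Phi\ge\frac{t_0}T\,\phi_p\big(e^{-h_0/128}\big)\ge\frac1{2H_p}\min\Big\{\frac1p,\frac H{640}\Big\}\ge\frac1{1280}.
\]
By \eqref{eq:sandwich}, $\R^p_T\ge(1-e^{-1/1280})\,q/3$. This is the second bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{azar} M.~G. Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem{barman} S.~Barman, A.~Khan, A.~Maiti and A.~Sawarni. Fairness and welfare quantification for regret in multi-armed bandits. \emph{AAAI}, 2023.
\bibitem{bassily} R.~Bassily and A.~Smith. Local, private, efficient protocols for succinct histograms. \emph{STOC}, 2015.
\bibitem{chan} T.-H.~H. Chan, E.~Shi and D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 14(3), 2011.
\bibitem{chowdhury} S.~R. Chowdhury and X.~Zhou. Differentially private regret minimization in episodic Markov decision processes. \emph{AAAI}, 2022.
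\bibitem{domingues} O.~D. Domingues, P.~M\'enard, E.~Kaufmann and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem{dubhashi} D.~Dubhashi and D.~Ranjan. Balls and bins: A study in negative dependence. \emph{Random Structures \& Algorithms}, 13(2), 1998.
\bibitem{duchi} J.~C. Duchi, M.~I. Jordan and M.~J. Wainwright. Local privacy and statistical minimax rates. \emph{FOCS}, 2013.
\bibitem{garcelon} E.~Garcelon, V.~Perchet, C.~Pike-Burke and M.~Pirotta. Local differential privacy for regret minimization in reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem{truncated} Y.~Jin, I.~Karmarkar, A.~Sidford and J.~Wang. Truncated variance reduced value iteration. \emph{NeurIPS}, 2024.
\bibitem{krishna} A.~Krishna, P.~G. John, A.~Barik and V.~Y.~F. Tan. $p$-mean regret for stochastic bandits. \emph{AAAI}, 2025.
\bibitem{qiao} D.~Qiao and Y.-X. Wang. Near-optimal differentially private reinforcement learning. \emph{AISTATS}, 2023.
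\bibitem{ren} W.~Ren, X.~Zhou, J.~Liu and N.~B. Shroff. Multi-armed bandits with local differential privacy. arXiv:2007.03121, 2020.
\bibitem{richard} H.~Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026, 2026.
\bibitem{dpncb} D.~Sarkar, N.~Pandey and S.~Ray Chowdhury. DP-NCB: Privacy preserving fair bandits. arXiv:2508.03836, 2025.
\bibitem{sarkarlinear} D.~Sarkar, N.~Pandey and S.~Ray Chowdhury. Improved algorithms for Nash welfare in linear bandits. arXiv:2601.22969, 2026.
\bibitem{sawarni} A.~Sawarni, S.~Pal and S.~Barman. Nash regret guarantees for linear bandits. \emph{NeurIPS}, 2023.
\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu and Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. \emph{SODA}, 2018.
\bibitem{vietri} G.~Vietri, B.~Balle, A.~Krishnamurthy and Z.~S. Wu. Private reinforcement learning with PAC and regret guarantees. \emph{ICML}, 2020.
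\bibitem{settling} Z.~Zhang, Y.~Chen, J.~D. Lee and S.~S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024. arXiv:2307.13586.
\bibitem{advantage} Z.~Zhang, Y.~Zhou and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.
\bibitem{negative} A lower bound of order $H^2S\sqrt K/\varepsilon$ on minimax regret in locally private tabular reinforcement learning: A negative answer to Richard's main open question. arXiv:2612.20637, 2026.
\end{thebibliography}
\end{document}
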